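# How isometric are approximately-isometric diffusion maps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The μ-isometric diffusion map (μIDM) of Salhov, Bermanis, Wolf and Averbuch scans a dataset once and discards every point that the current dictionary embeds with error at most μ/2. It then embeds all the points with the final dictionary. We ask how much a discarded point can be harmed by dictionary members that arrive after it.

We show that the points whose final error exceeds $t\mu/2$ have stationary probability at most $\min\{1,4/t^4\}$, and that this bound is best possible for every $t>0$. The root mean square error of the pairwise diffusion distances is at most μ. Their maximal error on $n$ points has worst-case order $\mu\sqrt n$, already in the plane, so the published uniform bound μ does not hold. Changing the final embedding step restores that bound. Changing only the dictionary can require order $\sqrt n$ members where the scan selects two.

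*Keywords:* Diffusion maps; Nyström extension; Dictionary construction; Distance preservation; Weak-type inequality

## 1. Introduction

Diffusion Maps (DM) [4] represent a dataset in a Euclidean space whose distances compare the transition probabilities of a random walk on the data. For large datasets, the required spectral decomposition is commonly replaced by a Nyström approximation [7], which uses only the kernel rows of a small dictionary. Such approximations are usually analyzed in unitarily invariant norms. Preserving individual distances calls for control of individual rows.

Salhov, Bermanis, Wolf and Averbuch [11] designed the μIDM algorithm for this purpose. It examines each point once, computes the exact error of its current embedding, and adds the point to the dictionary if that error exceeds μ/2. According to [11, Theorem 5.1], the embedding given by the final dictionary preserves all diffusion distances up to μ. The proof rests on [11, Lemma 5.3], which applies the membership criterion to the final dictionary. However, the criterion was checked only for the dictionary available when the point was examined. This raises the question of what later additions can do to a point that has already passed its test.

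The question does not arise for several related methods. The kernel dictionary of Engel, Mannor and Meir [6] and the pivoted QR embeddings of [2,3] test the distance from a vector to a growing subspace, which can only decrease. The Nyström residual also decreases in the positive semidefinite order, although its trace need not have diminishing returns [5]. Additional landmarks are known to be harmful in some cases when the approximation is truncated to a fixed rank [10], but μIDM involves no truncation. A residual row can be bounded through the diagonal and the operator norm of the residual, as in [12], but the membership test does not measure that operator norm.

In this paper, we determine what the test guarantees. The final errors satisfy a weak-$L^4$ inequality for every dataset and scanning order, and we find its exact constant. The corresponding strong $L^4$ inequality fails. For distances, the bound μ survives in mean square, whereas the maximal error can be larger by a factor of order $\sqrt n$, and by no more. To our knowledge, neither the failure of the uniform bound nor these replacements have been recorded before.

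Section 2 describes the setting. Section 3 proves the upper bounds, and Section 4 shows that the tail bound is exact. Section 5 constructs planar datasets with extremal distortion. Section 6 compares two ways of restoring μ-isometry, and Section 7 concludes.

## 2. Problem formulation

### 2.1. Diffusion map

Let $M=\{x_1,\dots,x_n\}\subset\mathbb R^m$ consist of distinct points. After rescaling the data, the Gaussian kernel is $k(x,y)=e^{-\|x-y\|^2}$. Its matrix $K$ is positive definite. The degrees, transition probabilities and stationary distribution are

$$q(x)=\sum_{y\in M}k(x,y),\qquad p(x,y)=\frac{k(x,y)}{q(x)},\qquad \pi(x)=\frac{q(x)}{q(M)},$$

where $q(U)=\sum_{x\in U}q(x)$. Let $Q=\operatorname{diag}(q)$ and $A=Q^{-1/2}KQ^{-1/2}$. The diffusion distance is

$$D(x,y)=\Big(\sum_{w\in M}\frac{(p(x,w)-p(y,w))^2}{q(w)}\Big)^{1/2}.$$

It equals the Euclidean distance between rows $x$ and $y$ of $Q^{-1/2}A$.

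### 2.2. The dictionary construction

For a nonempty $S\subseteq M$, let $\widehat A_S=A_{(M,S)}A_{(S,S)}^{-1}A_{(S,M)}$, with thin spectral decomposition $\widehat\phi\Lambda\widehat\phi^T$. The Orthogonal Nyström-based Map (ONM) $\widehat\Phi_S:M\to\mathbb R^{|S|}$ of [11] sends $x$ to row $x$ of $Q^{-1/2}\widehat\phi\Lambda$. In particular, $\widehat\Phi_M$ is the DM embedding. For $S\subseteq S'$, the Map-to-Map transformation $T_{S,S'}$ is the linear map that sends $\widehat\Phi_S(y)$ to $\widehat\Phi_{S'}(y)$ for all $y\in S$.

Throughout, $\tau=\mu/2$. The *scan* [11, Algorithm 5.1] starts with $S=\{x_1\}$. For $x=x_2,\dots,x_n$ in turn, it replaces $S$ by $S'=S\cup\{x\}$ if

$$\|T_{S,S'}\widehat\Phi_S(x)-\widehat\Phi_{S'}(x)\|>\tau .$$

Its output is the ONM of the final dictionary $S_*$. The *distortion* of a pair is

$$\Delta_S(x,y)=\big|\,\|\widehat\Phi_S(x)-\widehat\Phi_S(y)\|-D(x,y)\big|.$$

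The ONM is μ-isometric to DM if $\Delta_S\le\mu$ for all pairs.

### 2.3. The membership test as a row norm

Let $F_S(x)$ be row $x$ of $Q^{-1/2}\widehat A_S$. Define the *error* of $x$ by $\beta_S(x)=\|\xi_S(x)\|$, where $\xi_S(x)=F_M(x)-F_S(x)$. In terms of the Schur complement $R_S=K-K_{(M,S)}K_{(S,S)}^{-1}K_{(S,M)}$,

$$\xi_S(x)=\Big(\frac{R_S(x,y)}{q(x)\sqrt{q(y)}}\Big)_{y\in M}.\tag{2.1}$$

**Lemma 2.1.** *If $S\subseteq S'$ and $x\in S'$, then $\|T_{S,S'}\widehat\Phi_S(x)-\widehat\Phi_{S'}(x)\|=\beta_S(x)$.*

**Proof.** The linear isometry $\iota_S(u)=u\widehat\phi^T$ satisfies $\iota_S\widehat\Phi_S=F_S$. For $y\in S$ we have $F_S(y)=F_{S'}(y)=F_M(y)$, and these vectors are linearly independent. Hence $\iota_{S'}T_{S,S'}$ and $\iota_S$ agree on a basis, and so they are equal. Now apply $\iota_{S'}$ and use $F_{S'}(x)=F_M(x)$. □

Thus the scan accepts $x$ exactly when $\beta_S(x)>\tau$. Taking $S'=M$ shows that $\beta_{S_*}$ is the quantity considered in [11, Lemma 5.3]. If $S(x)$ denotes the dictionary immediately after $x$ is processed, then

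$$\beta_{S(x)}(x)\le\tau\qquad\text{for all }x\in M.\tag{2.2}$$

Since $\iota_S$ is an isometry, the triangle inequality gives

$$\beta_S(x)-\beta_S(y)-2D(x,y)\le\Delta_S(x,y)\le\|\xi_S(x)-\xi_S(y)\|.\tag{2.3}$$

We also use the identity

$$R_{\{c\}}(x,y)=k(x,c)k(y,c)\big(e^{2\langle x-c,\,y-c\rangle}-1\big).\tag{2.4}$$

Some of our examples are described with repeated points. Their dictionaries consist of distinct points, and all their tests are decided by strict inequalities. For a fixed index set $S$ of distinct points, $F_S$, $\beta_S$ and $\Delta_S$ are continuous in the data. A sufficiently small perturbation therefore separates the copies while preserving every decision and every strict estimate.

## 3. The accuracy of a single scan

Theorem 3.1 applies to the final dictionary and to any enlargement of it, such as one obtained by further scans or by merging dictionaries.

**Theorem 3.1.** *Let $S_*\subseteq S\subseteq M$. For every $U\subseteq M$,*

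$$\sum_{x\in U}\pi(x)\beta_S(x)^2\le2\tau^2\sqrt{\pi(U)}.\tag{3.1}$$

*Consequently, for every $t>0$,*

$$\pi\{x:\beta_S(x)>t\tau\}\le\min\{1,4/t^4\}.\tag{3.2}$$

**Corollary 3.2.** *Under the same assumptions:*

(a) $\sum_{x,y}\pi(x)\pi(y)\Delta_S(x,y)^2\le\mu^2$.

(b) $(\pi\otimes\pi)\{\Delta_S>t\mu\}\le8/t^4$ *for all $t>0$.*

(c) $\max\Delta_S\le\sqrt2\,\mu\,(\min\pi)^{-1/4}\le\mu\sqrt{2n}$.

(d) *The decreasingly ordered eigenvalues $\sigma_j$ of $A$ and $\lambda_j$ of $\widehat A_S$ satisfy*

$$\sum_j(\sigma_j-\lambda_j)^2\le\|A-\widehat A_S\|_F^2\le\tfrac12\mu^2\,q(M\setminus S).$$

Since $q(M\setminus S)\le(n-|S|)\|Q\|$, part (d) recovers the spectral estimates of [11, Section 5.2] with an additional factor $\sqrt2$. It does so in the Frobenius norm and without a change of basis.

The proofs use the standard projection form of the Nyström residual (see, e.g., [8]). Write $A_{(x,y)}=\langle a_x,a_y\rangle$, and let $\Pi_S$ project orthogonally onto $\{a_y:y\in S\}^\perp$. Then $E_S=A-\widehat A_S$ satisfies

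$$E_S(x,y)=\langle\Pi_Sa_x,\Pi_Sa_y\rangle,\qquad q(x)\beta_S(x)^2=\sum_yE_S(x,y)^2.$$

For $f:M\to[0,\infty)$, put $B_f=\sum_xf(x)(\Pi_Sa_x)(\Pi_Sa_x)^T$, and write $B_U$ when $f$ is the indicator of $U$. In the Frobenius inner product,

$$\langle B_f,B_M\rangle=\sum_xf(x)q(x)\beta_S(x)^2.\tag{3.3}$$

Lemma 3.3 combines tests that were made at different times into one estimate.

**Lemma 3.3.** *If $S\supseteq S_*$, then $\|B_U\|_F^2\le2\tau^2q(U)$ for every $U\subseteq M$.*

**Proof.** Let $w_x=\Pi_{S(x)}a_x$. Since $S(x)\subseteq S$, we have $\Pi_Sa_x=\Pi_Sw_x$. Therefore $B_U=\Pi_S\big(\sum_{x\in U}w_xw_x^T\big)\Pi_S$, and

$$\|B_U\|_F^2\le\sum_{x,y\in U}\langle w_x,w_y\rangle^2.$$

If $y$ is scanned no later than $x$, then $S(y)\subseteq S(x)$, so $\langle w_x,w_y\rangle=E_{S(x)}(x,y)$. Assign each pair to its later member. By (2.2),

$$\sum_{x,y\in U}\langle w_x,w_y\rangle^2\le2\sum_{x\in U}\sum_{y\in M}E_{S(x)}(x,y)^2\le2\tau^2q(U).\qquad\square$$

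**Proof of Theorem 3.1.** By (3.3), the Cauchy–Schwarz inequality and Lemma 3.3,

$$\sum_{x\in U}q(x)\beta_S(x)^2\le\|B_U\|_F\|B_M\|_F\le2\tau^2\sqrt{q(U)q(M)}.$$

Division by $q(M)$ gives (3.1). For $U=\{\beta_S>t\tau\}$ it follows that $t^2\pi(U)\le2\sqrt{\pi(U)}$, which gives (3.2). □

**Proof of Corollary 3.2.** By (2.3), the sum in (a) is at most

$$2\sum_x\pi(x)\beta_S(x)^2-2\Big\|\sum_x\pi(x)\xi_S(x)\Big\|^2\le4\tau^2=\mu^2,$$

where we used (3.1) with $U=M$. If $\Delta_S(x,y)>t\mu$, then one of $\beta_S(x),\beta_S(y)$ exceeds $t\tau$, so (b) follows from (3.2). Taking $U=\{x\}$ gives $\beta_S(x)\le\sqrt2\,\tau\,\pi(x)^{-1/4}$. This proves (c), because $1\le q\le n$ implies $\pi\ge n^{-2}$. The first inequality in (d) is the Hoffman–Wielandt inequality for symmetric matrices [9]. The second is Lemma 3.3, since $\|E_S\|_F=\|B_{M\setminus S}\|_F$. □

If all points pass their tests against one and the same dictionary, a stronger conclusion holds.

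**Proposition 3.4.** *If $\max\beta_{S_0}\le\tau$ and $S\supseteq S_0$, then $\sum_x\pi(x)\beta_S(x)^4\le\tau^4$.*

**Proof.** As in Lemma 3.3, and using $2f(x)f(y)\le f(x)^2+f(y)^2$,

$$\|B_f\|_F^2\le\sum_{x,y}f(x)f(y)E_{S_0}(x,y)^2\le\tau^2\sum_xq(x)f(x)^2.$$

Use this with $f=\beta_S^2$ and with $f=1$, and apply the Cauchy–Schwarz inequality in (3.3). □

## 4. Exactness of the tail bound

Theorem 4.1 shows that (3.2) cannot be improved for any $t$, and that Proposition 3.4 has no analogue for the scan.

**Theorem 4.1.** *With suprema taken over all ordered datasets, in all dimensions, and all $\mu>0$,*

$$\sup\pi\{\beta_{S_*}>t\tau\}=\min\{1,4/t^4\}\qquad(t>0).$$

*Moreover, the supremum of $\sum_x\pi(x)(\beta_{S_*}(x)/\tau)^r$ equals $2$ for $r=2$, is finite for $0<r<4$, and is infinite for $r\ge4$.*

Two lemmas precede the proof. The first is an elementary instance of the flat limit of kernel matrices; see [1] for the general theory. Fix vectors $v_1,\dots,v_n$ with mean $\bar v$. For a nonempty index set $S$, let $r_S(v)$ be $v$ minus its nearest point in the affine hull of $\{v_i:i\in S\}$. Define the vectors

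$$b_S(i)=\big(\langle r_S(v_i),r_S(v_l)\rangle\big)_{l=1}^n,\qquad d(i,j)=\big(\langle v_i-v_j,v_l-\bar v\rangle\big)_{l=1}^n.$$

**Lemma 4.2.** *Let $x_i=\eta v_i$ and $\omega=2\eta^2n^{-3/2}$. Suppose that $\{v_i:i\in S\}$ is affinely independent. As $\eta\to0$,*

$$\pi(x_i)\to1/n,\qquad\xi_S(x_i)/\omega\to b_S(i),\qquad(F_M(x_i)-F_M(x_j))/\omega\to d(i,j).$$

**Proof.** All degrees tend to $n$. Translate one member $c$ of $S$ to the origin. By (2.4), $R_{\{c\}}/(2\eta^2)$ tends to the Gram matrix of the translated vectors $v_i$. The block of this matrix on $S\setminus\{c\}$ is invertible. Taking the Schur complement of that block gives

$$R_S(x_i,x_l)/(2\eta^2)\to\langle r_S(v_i),r_S(v_l)\rangle,$$

and (2.1) yields the second limit. As a function of $l$, $p(x_i,x_l)$ is proportional to $\exp(\eta^2(2\langle v_i,v_l\rangle-\|v_l\|^2))$. Hence

$$p(x_i,x_l)-p(x_j,x_l)=\frac{2\eta^2}{n}\langle v_i-v_j,v_l-\bar v\rangle+O(\eta^4),$$

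which yields the third limit. □

Lemma 3.3 used only the correlations of each point with itself and with earlier points. The next lemma shows that correlations with later points can be hidden from the test entirely.

**Lemma 4.3.** *Let vectors $g_1,\dots,g_\ell$ and positive integers $n_1,\dots,n_\ell$ satisfy*

$$\sum_{j\le i}n_j\langle g_i,g_j\rangle^2<1\qquad(1\le i\le\ell).\tag{4.1}$$

*There is a family of ordered datasets and tolerances, indexed by small $\eta>0$, for which the scan accepts $\ell+1$ points and rejects $\ell$ groups of sizes $n_1,\dots,n_\ell$. As $\eta\to0$, $\pi$ tends to the uniform distribution, and each $x$ in group $i$ satisfies*

$$\beta_{S_*}(x)^2/\tau^2\to\sum_{j=1}^{\ell}n_j\langle g_i,g_j\rangle^2.\tag{4.2}$$

**Proof.** Take orthonormal vectors $f_1,\dots,f_\ell$ orthogonal to all the $g_i$. For $\delta>0$, put

$$y_i=g_i+\delta f_i-\delta^{-1}\sum_{j<i}\langle g_i,g_j\rangle f_j.$$

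List the origin first. Then, for $i=1,\dots,\ell$, list $n_i$ copies of $y_i$ followed by $2f_i$. Scale the list by $\eta$, and set $\tau=\omega$.

Suppose that the current dictionary $S$ corresponds to $0,2f_1,\dots,2f_{i-1}$. Then $r_S(y_i)=g_i+\delta f_i$, and

$$\langle r_S(y_i),r_S(y_j)\rangle=\begin{cases}\langle g_i,g_j\rangle,&j<i,\\ \|g_i\|^2+\delta^2,&j=i,\\ 0,&j>i.\end{cases}$$

The only other nonzero entry of $b_S(y_i)$ is $2\delta$, at the point $2f_i$. By (4.1), we can fix $\delta$ so small that $\|b_S(y_i)\|<1$ at every stage $i$. On the other hand, $\|b_S(2f_i)\|\ge4$.

By Lemma 4.2 and induction, for small $\eta$ the scan accepts exactly the points corresponding to $0,2f_1,\dots,2f_\ell$. Then $r_{S_*}(y_i)=g_i$, and (4.2) follows from Lemma 4.2. □

**Proof of Theorem 4.1.** Fix a rational $\rho$ with $0<\rho<\min\{1,4/t^4\}$. For orthonormal $e_1,e_2,\dots$, let

$$u_i=L^{-1/2}(e_i+\dots+e_{i+L-1})\quad(1\le i\le\ell),\qquad\Gamma=\sum_{|j|<L}(1-|j|/L)^2.$$

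Then $\sum_{j\le i}\langle u_i,u_j\rangle^2\le(\Gamma+1)/2$. Also $\sum_j\langle u_i,u_j\rangle^2\le\Gamma$, with equality for $L\le i\le\ell-L+1$. Since $\Gamma\to\infty$ with $L$, we can fix $L$ and $0<\theta<1$ such that

$$\frac{2\theta\,\Gamma}{\sqrt\rho\,(\Gamma+1)}>t^2.$$

Choose an integer $N$ with $\rho N$ integral, and define $c>0$ by $Nc^2(\Gamma+1)=2\theta$. Apply Lemma 4.3 to the following $2\ell$ vectors:

- first, $(c/\sqrt\rho)^{1/2}u_i$ for $i=1,\dots,\ell$, each with multiplicity $\rho N$;
- then, $(c/(1+\sqrt\rho))^{1/2}u_i$ for $i=1,\dots,\ell$, each with multiplicity $(1-\rho)N$.

For the first family, the sum in (4.1) is at most $Nc^2(\Gamma+1)/2=\theta$. For the second, it is at most

$$\frac{Nc^2(\Gamma+1)}{1+\sqrt\rho}\Big(\sqrt\rho+\frac{1-\sqrt\rho}{2}\Big)=\theta.$$

For a member of the first family with $L\le i\le\ell-L+1$, the limit (4.2) equals

$$\Gamma Nc^2\Big(1+\frac{1-\sqrt\rho}{\sqrt\rho}\Big)=\frac{2\theta\,\Gamma}{\sqrt\rho\,(\Gamma+1)}>t^2.$$

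These points form a fraction $(\ell-2L+2)\rho N/(\ell N+2\ell+1)$ of the dataset, which tends to $\rho$ as $\ell,N\to\infty$. Together with (3.2), this proves the first assertion.

Letting $t\uparrow\sqrt2$ and using (3.1) settles $r=2$. Integration of (3.2) settles $r<4$. Finally, the scalars $g_i=(2i)^{-1/4}$ with $n_i=1$ satisfy (4.1), and their limits (4.2) are at least $\frac12\sqrt{\ell/i}$. The limiting fourth moment is therefore at least

$$\frac1{2\ell+1}\sum_{i\le\ell}\frac{\ell}{4i}\ge\frac{\log\ell}{12}.$$

This is unbounded, and Hölder's inequality covers $r>4$. □

## 5. Distance distortion in the plane

A large error $\beta_S(x)$ need not change distances by a comparable amount, and the datasets of Section 4 have growing dimension. We now show that both bounds in Corollary 3.2(c) have the correct order for distances in $\mathbb R^2$. Either theorem below disproves [11, Theorem 5.1].

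### 5.1. Comparable degrees and a random scanning order

**Theorem 5.1.** *Let $M$ consist of $x=(0,1)$, $z=(1,1)$, and two clusters of $N$ copies each of $(\pm N^{-1/4},0)$, so that $n=2N+2$. There are absolute constants $C_0,c_0>0$ such that the following holds for large $N$ and $\mu=C_0n^{-3/2}$. If the scan starts at a cluster point and meets $x$ before $z$, then*

$$\Delta_{S_*}(x,y)>c_0\,\mu\,n^{1/4}\qquad\text{for every cluster point }y.$$

A uniformly random order satisfies this condition with probability $1/2-1/n$. All degrees lie in $[e^{-5}n,n]$, so the theorem matches the first bound in Corollary 3.2(c). The affected pairs have probability of order $1/n$, so the exponent in Corollary 3.2(b) is also optimal.

**Proof.** All implied constants are absolute. By (2.1), $\beta_S(u)\asymp n^{-3/2}\|R_S(u,\cdot)\|$. Let $b=N^{-1/4}$, let $c$ be the first point, and put $c'=-c$ and $R=R_{\{c\}}$. The rows of the copies of $c$ vanish. Since

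$$\|c'-c\|^2=4b^2,\qquad\langle x-c,c'-c\rangle=2b^2,\qquad\langle z-c,c'-c\rangle=\pm2b+2b^2,$$

Eq. (2.4) gives

$$R(c',c')=O(b^2),\qquad R(x,c')=O(b^2),\qquad|R(z,c')|\asymp b.$$

It also shows that $R(x,x)$, $R(x,z)$ and $R(z,z)$ are of order one. For $R'=R_{\{c,z\}}$ we have

$$R'(u,v)=R(u,v)-\frac{R(u,z)R(z,v)}{R(z,z)}.\tag{5.1}$$

Hence $R'(c',c')=O(b^2)$ and $|R'(x,c')|\asymp b$.

Because $Nb^4=1$, the rows $R(c',\cdot)$, $R'(c',\cdot)$ and $R(x,\cdot)$ have norm $O(1)$. The rows $R(z,\cdot)$ and $R'(x,\cdot)$ have norm of order $b\sqrt N=N^{1/4}$. For a large fixed $C_0$ and all large $N$, it follows that $S_*=\{c,z\}$, that $\beta_{S_*}(x)\asymp\mu n^{1/4}$, and that $\beta_{S_*}(y)<\tau$ at every cluster point $y$.

For cluster points $y$ and $w$, both $p(x,w)$ and $p(y,w)$ equal $(1+O(b^2))/(2N)$. For $w\in\{x,z\}$, both are $O(1/N)$. Thus $D(x,y)=O(n^{-3/2})$, and (2.3) completes the proof. □

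### 5.2. Unrestricted degrees

**Theorem 5.2.** *For every sufficiently large $n$, there are an ordered dataset of $n$ points in $\mathbb R^2$ and a tolerance $\mu>0$ such that $\max\Delta_{S_*}>\mu\sqrt n/200$.*

To reach this order, a point of bounded degree must become correlated with a large, distant cluster. Lemma 5.3, proved in Appendix A, provides a dictionary that carries such a correlation. Define

$$v(s)=e^{-s^2}\big((\sqrt2s)^j/\sqrt{j!}\big)_{j\ge0}\in\ell^2,$$

so that $\langle v(s),v(s')\rangle=e^{-(s-s')^2}$.

**Lemma 5.3.** *Let $h>1$, and let $J\ge8h^2$ be an even integer. There is a set $Z_0\subset[-1,1]$ of $J$ points with the following property. For $Z=Z_0\cup\{-h,h\}$, the projections of $v'(-h)$ and $v'(h)$ onto $v(Z)^\perp$ have norms $\nu_-,\nu_+>0$, and the cosine $\theta$ of their angle satisfies $|\theta|\ge1/2$.*

**Proof of Theorem 5.2.** Take $h=1+\sqrt{\log n}$ and the least even $J\ge8h^2$. Identify $Z$ with $Z\times\{0\}$, and put $o=(-h,0)$. For small $\eta>0$, define

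$$x=o+\eta(0,2^{-1/2}),\qquad z=o+\eta(\nu_-^{-1},2^{-1/2}),\qquad c=(h+\eta\sqrt n/\nu_+,\,0).$$

Scan $Z$ first, then $N=n-J-4\ge n/2$ copies of $c$, then $x$, and finally $z$. Set $\tau=3\eta^2$. All limits below are taken as $\eta\to0$ with $n$ fixed.

Apart from $o$, $x$ and $z$, every point has limiting distance at least $\sqrt{\log n}$ from $o$. Hence the limits of $q(x)$ and $q(z)$ lie in $[3,4]$. Also $N\le q(c)\le n$.

The planar kernel has feature map $(s,s')\mapsto v(s)\otimes v(s')$, where $v'(0)\perp v(0)$ and $\|v'(0)\|=\sqrt2$. After the features of $Z$ are projected out, the features of $x$, $z$ and $c$ equal, up to $O(\eta^2)$,

$$\eta e,\qquad\eta(e+u_-),\qquad\eta\sqrt n\,u_+.$$

Here $e=v(-h)\otimes v'(0)/\sqrt2$, and $u_\pm$ are the normalized projections of Lemma 5.3 tensored with $v(0)$. These are unit vectors with $e\perp u_\pm$ and $\langle u_-,u_+\rangle=\theta$. On the points $(x,z,c)$, therefore,

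$$\eta^{-2}R_Z\to\begin{pmatrix}1&1&0\\1&2&\theta\sqrt n\\0&\theta\sqrt n&n\end{pmatrix}.$$

By (2.1),

$$\lim\frac{\beta_Z(c)^2}{\eta^4}\le\frac4{n^2}(n^2+n)<9,\qquad\lim\frac{\beta_Z(x)^2}{\eta^4}\le\frac2{27},\qquad\lim\frac{\beta_Z(z)}{\eta^2}\ge\frac{\sqrt n}{8\sqrt2}.$$

Every point of $Z$ is accepted for small $\eta$, because its error at its test has a positive limit while $\tau\to0$. For large $n$, the displayed limits then give $S_*=Z\cup\{z\}$. By (5.1) with $R=R_Z$, we have $\eta^{-2}R_{S_*}(x,c)\to-\theta\sqrt n/2$. Consequently,

$$\lim\frac{\beta_{S_*}(x)}{\eta^2}\ge\frac{\sqrt n}{16\sqrt2}>\frac{\sqrt n}{24}.$$

It remains to bound $D(x,o)$. The ratio $k(x,w)/k(o,w)$ equals $e^{-\eta^2/2}$ on the horizontal axis and $e^{\eta^2/2}$ for $w\in\{x,z\}$. Hence $|p(x,w)-p(o,w)|\le(e^{\eta^2}-1)p(o,w)$. Since $q\ge1$, we get $D(x,o)\le2\eta^2$ for small $\eta$. By (2.3),

$$\Delta_{S_*}(x,o)\ge\eta^2(\sqrt n/24-4).$$

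As $\mu=6\eta^2$, this exceeds $\mu\sqrt n/200$ for large $n$. □

## 6. Restoring μ-isometry

The loss occurs in the last step of the algorithm, which recomputes coordinates that were already accurate. It disappears if each point keeps the representation it had when it was processed, as is done with the expansion coefficients in [6].

**Proposition 6.1.** *The map $x\mapsto T_{S(x),S_*}\widehat\Phi_{S(x)}(x)\in\mathbb R^{|S_*|}$ is μ-isometric to DM and preserves diffusion distances on $S_*$ exactly.*

**Proof.** The isometry $\iota_{S_*}$ takes the image of $x$ to $F_{S(x)}(x)$. By (2.2), this vector is within $\tau$ of $F_M(x)$. It equals $F_M(x)$ when $x\in S_*$. □

Alternatively, one can keep the ONM and choose another dictionary, for example by rescanning until no point is added. Theorem 6.2 shows that every method of this kind can be far more expensive.

**Theorem 6.2.** *For every $t\ge1$ there is $c_t>0$ with the following property. There are ordered datasets of arbitrarily large size $n$, and tolerances μ, for which $|S_*|=2$, but every nonempty $S\subseteq M$ with $|S|\le c_t\sqrt n$ has $\max\Delta_S>t\mu$.*

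The construction gives each point a private orthogonal direction. This device underlies the lower bounds of Wang and Zhang [13], where every small Nyström dictionary has a large Frobenius error. Here a dictionary of two points already meets the Frobenius and mean square bounds of Corollary 3.2, and only uniform accuracy is expensive.

**Proof.** Let $L=\lceil50t\rceil$, so that $L/4-6>6t$. For large $N$, put $\alpha=N^{-1/4}$ and $\kappa=\alpha/L$. Take index sets $U$ and $C$ of sizes $N$ and $L^4N$, and orthonormal vectors $u$, $w$ and $e_y$, $y\in U\cup C$. Define, in scanning order,

$$v_o=0,\qquad v_y=\alpha u+e_y\ \ (y\in U),\qquad v_z=w+\kappa u,\qquad v_y=w+e_y\ \ (y\in C).$$

These vectors are affinely independent. We apply Lemma 4.2 with $\tau=3\omega$, that is, $\mu=6\omega$. Note that $d(x,y)$ is obtained by centering $(\langle v_x-v_y,v_l\rangle)_l$, and that centering does not increase norms.

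*The scan.* For $x\in U$, we have $\|b_{\{o\}}(x)\|\le\alpha^2\sqrt N+1+\alpha\kappa<3$, so $x$ is rejected. The point $z$ is accepted, since $\|b_{\{o\}}(z)\|\ge L^2\sqrt N$. With $g=(u-\kappa w)/(1+\kappa^2)$, the residual vectors are now $\alpha g+e_y$ on $U$ and $-\kappa g+e_y$ on $C$. For $x\in C$, therefore,

$$\|b_{\{o,z\}}(x)\|\le\kappa^2L^2\sqrt N+1+\alpha\kappa\sqrt N=2+1/L<3.$$

Hence $S_*=\{o,z\}$ for small $\eta$.

*Other dictionaries.* Let $1\le|S|\le\sqrt N/L$. Then $|U\setminus S|\ge N/4$ and $|C\setminus S|\ge L^4N/4$. The residual $r_S(v_x)$ equals $r_S(\alpha u)+e_x$ on $U\setminus S$ and $r_S(w)+e_x$ on $C\setminus S$. Each such $e_x$ is orthogonal to $r_S(\alpha u)$ and $r_S(w)$. For $y\in S$, Lemma 4.2 gives

$$\frac{\Delta_S(x,y)}{\omega}\to\big|\,\|d(x,y)-b_S(x)\|-\|d(x,y)\|\,\big|\ge\|b_S(x)\|-2\|d(x,y)\|.\tag{6.1}$$

In each of five exhaustive cases, we find a pair for which this limit exceeds $6t$.

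*Case 1: $o,z\in S$.* Inside the span of $u$, $w$ and the $e_y$ with $y\in S\cap(U\cup C)$, the orthogonal complement of the dictionary vectors is spanned by

$$\gamma=u-\kappa w-\alpha\sum_{y\in S\cap U}e_y+\kappa\sum_{y\in S\cap C}e_y.$$

Since $\|\gamma\|^2\le1+|S|\alpha^2\le2$, we have $|\langle r_S(\alpha u),r_S(w)\rangle|=\alpha\kappa/\|\gamma\|^2\ge\alpha\kappa/2$. For $x\in U\setminus S$, the entries on $C\setminus S$ give $\|b_S(x)\|\ge L/4$, while $\|d(x,o)\|<3$.

*Case 2: $z\notin S$ and $S\cap C\ne\emptyset$.* The vector $w-\sum_{y\in S\cap C}e_y$ is orthogonal to all dictionary vectors and has inner product $1$ with $w$. Thus $\|r_S(w)\|^2\ge1/(1+|S|)\ge L/(2\sqrt N)$. For $x\in C\setminus S$ and $y\in S\cap C$, we get $\|b_S(x)\|\ge L^3/4$ and $\|d(x,y)\|\le\sqrt2$.

*Case 3: $o\notin S$ and $S\cap U\ne\emptyset$.* The vector $w+\sum_{y\in S\cap U}e_y$ has inner product $1$ with all dictionary vectors and is orthogonal to $\alpha u$. Thus $\|r_S(\alpha u)\|^2\ge L/(2\sqrt N)$. For $x\in U\setminus S$ and $y\in S\cap U$, we get $\|b_S(x)\|\ge L/4$ and $\|d(x,y)\|\le\sqrt2$.

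*Case 4: $o\in S\subseteq U\cup\{o\}$.* Here $r_S(w)=w$, so $\|b_S(x)\|\ge L^2\sqrt N$ for $x\in C$. The vector $(\langle v_x,v_l\rangle-1)_l$ has $N+2$ nonzero entries, each equal to $\pm1$. Hence $\|d(x,o)\|\le\sqrt{N+2}$, and the limit (6.1) is at least $\sqrt N$.

*Case 5: $z\in S\subseteq C\cup\{z\}$.* Let $\zeta$ be the projection of $v_z$ onto the span of the vectors $v_y-v_z$, $y\in S$. This span is orthogonal to $w$, so $\|\zeta\|\le\kappa$. Entry $l$ of $d(o,z)-b_S(o)$ equals

$$\langle v_z,\bar v-v_z\rangle-\langle\zeta,v_l-v_z\rangle.$$

As $N\to\infty$, this tends to $-1/(1+L^4)$, uniformly in $l$ and $S$. Thus $\|d(o,z)-b_S(o)\|/\sqrt N\to(1+L^4)^{-1/2}$. The $N$ entries of $d(o,z)$ on $U$ tend to $L^4/(1+L^4)$. For large $N$, the limit (6.1) for the pair $(o,z)$ is therefore at least $\sqrt N/2$.

For fixed large $N$ there are finitely many dictionaries, so one small $\eta$ serves for all of them. Since $n\le4L^4N$, we may take $c_t=1/(2L^3)$. □

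## 7. Discussion and conclusions

The membership test of μIDM certifies a row norm that can grow when the dictionary grows. What persists is a Frobenius bound on every principal block of the residual. These bounds imply the tail estimate $\min\{1,4/t^4\}$, which Gaussian kernels approach arbitrarily closely. As a result, μIDM is μ-isometric in mean square on every dataset, while its worst-case distortion is of order $\mu\sqrt n$.

Our lower bounds concern specially constructed data, and they do not conflict with the small errors measured on uniformly sampled surfaces in [11]. They matter most for applications that depend on individual rare points. For those applications, Proposition 6.1 gives the uniform guarantee with the original dictionary.

Two questions remain open. The first is whether the constant $4$ in (3.2) can be approached in a fixed dimension. The second is whether the ratio $\sqrt n$ between the two dictionary sizes in Theorem 6.2 is the largest possible order.

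## Appendix A. Proof of Lemma 5.3

Put $g(s)=e^{s^2}v(s)$. The sets $g(Z)$ and $v(Z)$ have the same span, and $v'(\pm h)$ equals $e^{-h^2}g'(\pm h)$ modulo that span. We may therefore work with $g$.

Let the $J$ points of $Z_0$ tend to $0$. The divided differences of $g$ on these points tend to $g^{(j)}(0)/j!$, $0\le j<J$, which are nonzero multiples of the first $J$ coordinate vectors. Together with $g(\pm h)$, these vectors are linearly independent. Hence the projection onto $g(Z)^\perp$ converges to the projection onto $W^\perp$, where $W$ is their span. Equivalently, $W$ is spanned by the first $J$ coordinate vectors and by the even-indexed and odd-indexed parts of $g(h)$.

Let $a_e$ and $a_o$ be the projections onto $W^\perp$ of the even-indexed and odd-indexed parts of $g'(h)$. They are orthogonal, and $g'(\pm h)$ projects to $a_o\pm a_e$. With $w_j=(2h^2)^j/j!$,

$$h^2\|a_e\|^2=\min_{s\in\mathbb R}\sum_{j\ge J,\ j\text{ even}}w_j(j-s)^2>0,$$

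$$h^2\|a_o\|^2=\min_{s\in\mathbb R}\sum_{j\ge J,\ j\text{ even}}w_{j+1}(j+1-s)^2.$$

For $j\ge J\ge8h^2$ we have $w_{j+1}\le w_j/4$. Shifting $s$ by one gives $\|a_o\|^2\le\|a_e\|^2/4$. The limiting projections are therefore nonzero, and their cosine is

$$\frac{\|a_o\|^2-\|a_e\|^2}{\|a_o\|^2+\|a_e\|^2}\le-\frac35.$$

Any $Z_0$ sufficiently close to $0$ has the required property. □
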